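\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nl}{n_\ell}
\newcommand{\ns}{n_s}
\newcommand{\Vl}{V_\ell}
\newcommand{\Vs}{V_s}
\DeclareMathOperator{\vol}{vol}

\title{A short proof of exact recovery of locations and structure from corrupted directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that cameras and structure points in $\R^d$ are joined by the edges of a bipartite graph, and that the direction of each edge is observed after an adversary has altered some of the observations. Hand, Lee and Voroninski proved that the convex program ShapeFit recovers all the points up to translation and scale, with high probability, when the points are Gaussian, $d$ is large, and the graph is Erd\H{o}s--R\'enyi with edge probability $p$. We give a short, self-contained proof of their theorem. It uses only that the graph is an expander with large degrees and that the rescaled points are nearly orthonormal. No cycles are counted and no cases are distinguished. The same proof raises the tolerated level of corruption from order $p^4$ to the optimal order $p$, and applies down to a constant multiple of the connectivity threshold.
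\end{abstract}

\section{Introduction}

In Structure from Motion, one reconstructs a scene, together with the poses of the cameras, from a set of photographs. Once the camera orientations are known, each sighting of a scene point determines the direction between that point and a camera. Sightings are matched across photographs by their appearance, so some of these directions are simply wrong. This leads to the problem of recovering points from pairwise directions in the presence of outliers.

Two convex programs for this problem are the least unsquared deviations (LUD) method of \"Ozye\c{s}il and Singer \cite{OS} and the ShapeFit method of Hand, Lee and Voroninski \cite{HLV1}; see also \cite{GHLVS}. Exact recovery under adversarial corruption was proved for ShapeFit in \cite{HLV1}, by summing geometric inequalities over triangles and tetrahedra. Lerman, Shi and Zhang \cite{LSZ} adapted that method to LUD. More recently, Li, Shi and Lerman \cite{LSL} showed that a reweighting scheme separates clean from corrupted directions in $\R^3$ at higher levels of corruption. All of these arguments need triangles in the observation graph.

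The graph joining cameras to scene points has no triangles. Hand, Lee and Voroninski treated it in \cite{HLV2}, where they proved exact recovery in high dimensions by working with $4$-cycles. Their proof transfers estimates among the corrupted edges, the uncorrupted edges and the complete bipartite graph, and then separates several cases according to where a deformation stretches the edges. It also requires the points to be `well-distributed,' which is verified by random matrix estimates and a decomposition of the graph into matchings. We know of no other proof of their theorem.

In this paper we replace these steps by a single rigidity inequality, valid on expanders. It follows from two inner product identities on an edge and the classical $\ell_1$ Poincar\'e inequality. The only results that we quote without proof are the standard tail bounds for binomial and $\chi^2$ variables.

\subsection{Problem formulation}

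Let $G=(V,E)$ be a finite simple graph, with each edge written in a fixed order $ij$, and let $x=(x_i)_{i\in V}$ be distinct points of $\R^d$. There is an unknown partition $E=E_g\sqcup E_b$ into good and bad edges. We observe unit vectors $v_{ij}$, $ij\in E$, which are arbitrary on $E_b$ and satisfy
\begin{equation}\label{eq:obs}
v_{ij}=\frac{x_i-x_j}{\|x_i-x_j\|_2}\qquad\text{for } ij\in E_g .
\end{equation}
The goal is to find $x$ up to a translation and a positive scaling. For $y=(y_i)_{i\in V}$, put
\[
R(y)=\sum_{ij\in E}\|P_{v_{ij}^\perp}(y_i-y_j)\|_2,\qquad
L(y)=\sum_{ij\in E}\ip{y_i-y_j}{v_{ij}},
\]
where $P_{v^\perp}$ denotes orthogonal projection onto the hyperplane $v^\perp$. ShapeFit is the program
\begin{equation}\label{eq:shapefit}
\min_y\ R(y)\quad\text{subject to}\quad L(y)=1,\quad \sum_{i\in V}y_i=0 .
\end{equation}

In the random model of \cite{HLV2}, the vertex set $V=\Vl\sqcup\Vs$ consists of $\nl$ cameras and $\ns$ structure points. Each pair in $\Vl\times\Vs$ is an edge independently with probability $p$. The points $x_i$, $i\in V$, are i.i.d.\ $\mathcal N(0,I_{d\times d})$ and independent of $G$. (They are written $t^{(0)}_i$ and $p^{(0)}_j$ in \cite{HLV2}.) We set $n=\min(\nl,\ns)$ and $N=\max(\nl,\ns)$, and we write $\deg_b(i)$ for the number of bad edges at $i$.

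\subsection{Main result}

\begin{theorem}\label{thm:random}
There are absolute constants $c,c_3,C_0>0$ with the following property. In the random model above, let $\gamma=c_3p$ and suppose that
\[
np\ge C_0\log(eN)\qquad\text{and}\qquad N\le e^{cd/8}.
\]
Then the following statement holds with probability at least $1-8e^{-np/32}-8e^{-cd/2}$.

\medskip\noindent
For every $E_b\subseteq E$ with $\max_{i\in\Vl}\deg_b(i)\le\gamma\ns$ and $\max_{j\in\Vs}\deg_b(j)\le\gamma\nl$, and for every choice of the unit vectors $v_{ij}$, $ij\in E_b$, the program \eqref{eq:shapefit} has exactly one minimizer. It is $(\alpha(x_i-\bar x))_{i\in V}$ for some $\alpha>0$, where $\bar x=\frac1{|V|}\sum_{i\in V}x_i$.
\end{theorem}

The main theorem of Hand, Lee and Voroninski is a special case.

\begin{corollary}[{\cite[Theorem 1]{HLV2}}]\label{cor:HLV}
There are absolute constants $c,c_3,C>0$ such that, if $d=\Omega(1)$ and
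\[
\max\Bigl(\frac1{c_3p^4},\ Cd,\ \frac{2\log(eN)}{p},\ \Omega(c_3\log^2N)\Bigr)\le n\le N\le e^{cd/8},
\]
then the recovery statement of Theorem \ref{thm:random} holds for $\gamma=c_3p^4$ with probability at least
$1-O\bigl(e^{-\Omega(\frac12c_3^{-1/2}n^{1/2})}+e^{-cd/2}\bigr)$.
\end{corollary}

The dependence on $p$ in Theorem \ref{thm:random} has the right order. With $\gamma=2p$, the adversary could typically corrupt every edge. If $p\le\frac12$ and $np\le\frac14\log N$, then each vertex on the larger side is isolated with probability at least $N^{-1/2}$, independently, so $G$ is typically disconnected. The proof gives $c_3=1/12800$ and a very small value of $c$; we have not optimized the constants. Like the theorem of \cite{HLV2}, the result is high-dimensional and says nothing about $d=3$.

\subsection{Organization of the paper}

Section \ref{sec:notation} fixes notation. Section \ref{sec:proofs} proves Theorem \ref{thm:random} and Corollary \ref{cor:HLV}. For numerical simulations we refer to \cite{HLV2,GHLVS}.

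\subsection{Notation}\label{sec:notation}

We write $j\sim i$ if $j$ is a neighbor of $i$ in $G$, and $\deg(i)$ for the number of neighbors. For $U\subseteq V$, let $\vol(U)=\sum_{i\in U}\deg(i)$, and let $\partial U$ be the set of edges with exactly one endpoint in $U$. For $f:V\to\R^k$, let $f_{ij}=f_i-f_j$ and
\[
\|f\|_G=\sum_{i\in V}\deg(i)\|f_i\|_2=\sum_{ij\in E}\bigl(\|f_i\|_2+\|f_j\|_2\bigr).
\]
In particular, $\sum_{ij\in E}\|f_{ij}\|_2\le\|f\|_G$. We call $f$ \emph{centered} if $\sum_{i\in V}\deg(i)f_i=0$.

\section{Proofs}\label{sec:proofs}

As in \cite{HLV1,HLV2}, we prove a deterministic recovery theorem and then check its hypotheses in the random model. We also take from those papers the idea of measuring a deformation $h$ of the points by the \emph{rotations} $\|P_{x_{ij}^\perp}h_{ij}\|_2$ of the edges. The deterministic argument has three steps.
\begin{itemize}
\item On an expander, a centered function is controlled by its differences along edges (Lemma \ref{lem:poincare}).
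\item After translation and scale are removed, the total rotation of a deformation is at least a constant times its size (Lemma \ref{lem:rigidity}).
\item The bad edges can offset only a smaller multiple of that size (Section \ref{sec:proofdet}).
\end{itemize}

The second step is the new one. To see why it holds, imagine that the $x_i$ are orthonormal, and consider the radial displacements $a_i=\ip{h_i}{x_i}$. The vector $x_i+x_j$ is perpendicular to the edge $x_i-x_j$. Up to cross terms, which are small on average, testing $h_{ij}$ against these two vectors gives $a_i-a_j$ and $a_i+a_j$. Thus the rotations control the differences of $a$, and hence $a$ itself. In turn, $a$ controls the stretching of the edges. The rotations therefore control the differences of $h$, and hence $h$ itself.

\subsection{Deterministic recovery theorem in high dimensions}

\begin{definition}
The graph $G$ is a \emph{$\phi$-expander} if $|\partial U|\ge\phi\min\bigl(\vol(U),\vol(V\setminus U)\bigr)$ for all $U\subseteq V$.
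\end{definition}

\begin{definition}
The points $(x_i)_{i\in V}$ are \emph{$\delta$-orthonormal} if $\bigl|\|x_i\|_2^2-1\bigr|\le\delta$ for all $i$ and $|\ip{x_i}{x_j}|\le\delta$ for all $i\ne j$.
\end{definition}

The hypotheses below differ from the deterministic conditions of \cite{HLV2}. They ask more of the points, but the graph need not be bipartite or contain any short cycles.

\begin{theorem}\label{thm:det}
Let $0<\phi\le1$ and $0<\eps\le\phi^2/100$. Suppose that the observations satisfy \eqref{eq:obs} and that
\begin{enumerate}
\setlength{\itemsep}{1pt}
\item $G$ is a $\phi$-expander,
\item $\deg(i)\ge\eps^{-2}$ for all $i\in V$,
\item the points $(x_i)_{i\in V}$ are $\eps^2$-orthonormal,
\item $\deg_b(i)\le\eps\deg(i)$ for all $i\in V$.
\end{enumerate}
Then $L(x)>0$, and $(x-\bar x)/L(x)$ is the unique minimizer of \eqref{eq:shapefit}.
\end{theorem}

Condition 3 puts $\|x_i\pm x_j\|_2^2$ within $4\eps^2$ of $2$ when $i\ne j$, so
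\begin{equation}\label{eq:lengths}
1\le\|x_i\pm x_j\|_2\le2\qquad\text{for all } i\ne j .
\end{equation}

\subsection{Edge differences control centered functions}

The next lemma is the classical $\ell_1$ Poincar\'e inequality for expanders; see \cite[Chapter 2]{Chung}, and \cite{LLR} for its use with vector-valued maps. We include the usual proof.

\begin{lemma}\label{lem:poincare}
If $G$ is a $\phi$-expander and $f:V\to\R^k$ is centered, then $\|f\|_G\le\frac2\phi\sum_{ij\in E}\|f_{ij}\|_2$.
\end{lemma}

\begin{proof}
The average of $|\ip{z}{\theta}|$ over unit vectors $\theta\in\R^k$ is a fixed positive multiple of $\|z\|_2$. It therefore suffices to treat the centered functions $i\mapsto\ip{f_i}{\theta}$, and we may assume $k=1$.

Choose a median $m$, so that $\{f>m\}$ and $\{f<m\}$ each have volume at most $\frac12\vol(V)$. Then
\[
\sum_{ij\in E}|f_{ij}|=\int_{-\infty}^\infty|\partial\{f>s\}|\,ds
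\ge\phi\int_{-\infty}^m\vol\{f\le s\}\,ds+\phi\int_m^\infty\vol\{f>s\}\,ds=\phi\|f-m\|_G .
\]
Since $f$ is centered, $|m|\vol(V)=\bigl|\sum_i\deg(i)(f_i-m)\bigr|\le\|f-m\|_G$. Hence $\|f\|_G\le2\|f-m\|_G$.
\end{proof}

\subsection{Nontrivial deformations induce rotation}

The following lemma does not involve the observations or the bad edges. Its two centering assumptions exclude translations and scalings. They are a degree-weighted form of the normalization in \cite[Definition 2.1]{LSZ}.

\begin{lemma}\label{lem:rigidity}
Let $\phi,\eps$ be as in Theorem \ref{thm:det}, and assume Conditions 1--3. For $h:V\to\R^d$, put $a_i=\ip{h_i}{x_i}$ and $\eta_{ij}=\|P_{x_{ij}^\perp}h_{ij}\|_2$. If $h$ and $a$ are both centered, then
\[
\sum_{ij\in E}\eta_{ij}\ge6\eps\|h\|_G .
\]
\end{lemma}

\begin{proof}
Write $\eta=\sum_{ij\in E}\eta_{ij}$ and $K=2/\phi$, so that $1\le K^2\le1/(25\eps)$.

We first bound the cross terms $b_{ij}=|\ip{h_i}{x_j}|+|\ip{h_j}{x_i}|$. Fix $i$. For suitable signs, Conditions 3 and 2 give
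\[
\sum_{j\sim i}|\ip{h_i}{x_j}|=\Bigl\langle h_i,\sum_{j\sim i}\pm x_j\Bigr\rangle
\le\|h_i\|_2\sqrt{\deg(i)+\eps^2\deg(i)^2}\le2\eps\deg(i)\|h_i\|_2 .
\]
Summing over $i$, we obtain
\begin{equation}\label{eq:cross}
\sum_{ij\in E}b_{ij}\le2\eps\|h\|_G .
\end{equation}

On each edge we have the identities
\begin{align*}
\ip{h_{ij}}{x_i+x_j}&=a_i-a_j+\ip{h_i}{x_j}-\ip{h_j}{x_i},\\
\ip{h_{ij}}{x_i-x_j}&=a_i+a_j-\ip{h_i}{x_j}-\ip{h_j}{x_i}.
\end{align*}
Decompose $h_{ij}=\tau x_{ij}+r$ with $r\perp x_{ij}$. Then $\|r\|_2=\eta_{ij}$, and $|\tau|\le\|h_{ij}\|_2$ by \eqref{eq:lengths}. Also $|\ip{x_{ij}}{x_i+x_j}|=\bigl|\|x_i\|_2^2-\|x_j\|_2^2\bigr|\le2\eps^2\le\eps$. The first identity and \eqref{eq:lengths} now give
\begin{equation}\label{eq:da}
|a_i-a_j|\le2\eta_{ij}+\eps\|h_{ij}\|_2+b_{ij}.
\end{equation}
Since $\|\tau x_{ij}\|_2\le|\ip{h_{ij}}{x_{ij}}|$ by \eqref{eq:lengths}, the second identity gives
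\begin{equation}\label{eq:dh}
\|h_{ij}\|_2\le\eta_{ij}+|a_i|+|a_j|+b_{ij}.
\end{equation}

Sum \eqref{eq:da} and \eqref{eq:dh} over $E$ using \eqref{eq:cross}, and apply Lemma \ref{lem:poincare} to $a$ and to $h$, respectively:
\[
\|a\|_G\le K\bigl(2\eta+3\eps\|h\|_G\bigr),\qquad
\|h\|_G\le K\bigl(\eta+\|a\|_G+2\eps\|h\|_G\bigr).
\]
Substituting the first bound into the second yields $\|h\|_G\le K^2(3\eta+5\eps\|h\|_G)$. As $K^2\le1/(25\eps)$, it follows that $20\eps\|h\|_G\le3\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}\label{sec:proofdet}

\begin{proof}
Condition 4 gives $|E_b|\le\eps|E|$. Good edges contribute nothing to $R(x)$, so by \eqref{eq:lengths},
\[
R(x)\le2\eps|E|,\qquad L(x)\ge|E_g|-2|E_b|\ge(1-3\eps)|E|>0 .
\]
Thus $(x-\bar x)/L(x)$ is feasible, and its objective value $\rho=R(x)/L(x)$ satisfies $0\le\rho\le3\eps$.

Let $y$ be feasible. Write $y_i=\lambda x_i+w+h_i$, where $\lambda\in\R$ and $w\in\R^d$ minimize $\sum_i\deg(i)\|h_i\|_2^2$. The normal equations of this least squares problem are
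\[
\sum_{i\in V}\deg(i)h_i=0,\qquad\sum_{i\in V}\deg(i)\ip{h_i}{x_i}=0,
\]
so Lemma \ref{lem:rigidity} applies to $h$. On a good edge, $\|P_{v_{ij}^\perp}y_{ij}\|_2=\eta_{ij}$. On a bad edge,
\[
\|P_{v_{ij}^\perp}y_{ij}\|_2\ge|\lambda|\,\|P_{v_{ij}^\perp}x_{ij}\|_2-\|h_{ij}\|_2
\ge\lambda\|P_{v_{ij}^\perp}x_{ij}\|_2+\eta_{ij}-2\|h_{ij}\|_2 .
\]
By Condition 4, $\sum_{ij\in E_b}\|h_{ij}\|_2\le\sum_i\deg_b(i)\|h_i\|_2\le\eps\|h\|_G$. Summing over all edges and using Lemma \ref{lem:rigidity}, we get
\[
R(y)\ge\lambda R(x)+\sum_{ij\in E}\eta_{ij}-2\eps\|h\|_G\ge\lambda R(x)+4\eps\|h\|_G .
\]
The constraint $L(y)=1$ gives $\lambda L(x)=1-L(h)\ge1-\|h\|_G$. Multiplying by $\rho$ gives $\lambda R(x)\ge\rho-3\eps\|h\|_G$. Therefore
\[
R(y)\ge\rho+\eps\|h\|_G .
\]
So the minimum is $\rho$, and every minimizer has $h=0$. The two constraints then force $\lambda=1/L(x)$ and $w=-\lambda\bar x$.
\end{proof}

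\subsection{Gaussians are nearly orthonormal}

We use the following standard bound \cite[Example 2.11]{Wainwright}: if $z\sim\mathcal N(0,\frac1dI_{d\times d})$ and $0<\delta<1$, then $\Prob\bigl(\bigl|\|z\|_2^2-1\bigr|\ge\delta\bigr)\le2e^{-\delta^2d/8}$.

\begin{lemma}\label{lem:gauss}
Let $0<\delta<1$. Independent vectors $z_i\sim\mathcal N(0,\frac1dI_{d\times d})$, $i\in V$, are $\delta$-orthonormal with probability at least $1-2|V|^2e^{-\delta^2d/8}$.
\end{lemma}

\begin{proof}
Apply the bound to each $z_i$, and to $(z_i\pm z_j)/\sqrt2$ for each unordered pair $i\ne j$. These are $|V|^2$ vectors with the same distribution. If all their squared norms are within $\delta$ of $1$, then
\[
|\ip{z_i}{z_j}|=\frac12\,\Bigl|\,\Bigl\|\frac{z_i+z_j}{\sqrt2}\Bigr\|_2^2-\Bigl\|\frac{z_i-z_j}{\sqrt2}\Bigr\|_2^2\,\Bigr|\le\delta .\qedhere
\]
\end{proof}

\subsection{Random graphs are expanders with high probability}

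The next lemma is the usual union bound over cuts. We use Chernoff's inequalities \cite[Theorems 4.4 and 4.5]{MU}: a binomial variable $X$ with mean $\mu$ satisfies $\Prob(X\le\mu/2)\le e^{-\mu/8}$ and $\Prob(X\ge2\mu)\le e^{-\mu/3}$.

\begin{lemma}\label{lem:graph}
With probability at least $1-8Ne^{-np/16}$, the random bipartite graph $G$ is a $\frac18$-expander in which every degree lies between one half and twice its expectation.
\end{lemma}

\begin{proof}
Let $q=e^{-np/16}$. We may assume $8Nq<1$. There are at most $2N$ vertices, each of expected degree at least $np$, so the degree bounds fail with probability at most $4Nq$.

For $U\subseteq V$, put $r=|U\cap\Vl|/\nl$ and $s=|U\cap\Vs|/\ns$, and call $U$ \emph{small} if $r+s\le1$. For such a set, $2rs\le\frac12(r+s)^2\le\frac12(r+s)$, and so
\[
\Ex|\partial U|=p\nl\ns(r+s-2rs)\ge\tfrac12p\nl\ns(r+s)=\tfrac12\Ex\vol(U)\ge\tfrac12np|U| .
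\]
The probability that $|\partial U|\le\frac12\Ex|\partial U|$ for some nonempty small $U$ is therefore at most
\[
\sum_{U\ne\emptyset}q^{|U|}\le\sum_{k\ge1}(2Nq)^k\le4Nq .
\]
Outside these two failure events, every small $U$ has $|\partial U|\ge\frac14\Ex\vol(U)\ge\frac18\vol(U)$. This suffices, because at least one of $U$ and $V\setminus U$ is small, and they have the same boundary.
\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Take $\phi=\frac18$ and $\eps=\phi^2/100=1/6400$, and set
\[
c=\eps^4/8,\qquad c_3=\eps/2,\qquad C_0=2\eps^{-2}.
\]
Apply Lemma \ref{lem:graph} to $G$, and Lemma \ref{lem:gauss} with $\delta=\eps^2$ to $z_i=x_i/\sqrt d$. Both conclusions hold outside an event of probability at most
\[
8Ne^{-np/16}+8N^2e^{-cd}\le8e^{-np/32}+8e^{-cd/2}.
\]
This event depends only on $G$ and $x$. On its complement we check the hypotheses of Theorem \ref{thm:det} for the points $z$, which have the same pairwise directions as $x$.

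Conditions 1 and 3 are given by the two lemmas. Condition 2 holds because every degree is at least $np/2\ge\eps^{-2}$. For any admissible $E_b$ and any $i\in\Vl$, we have $\deg_b(i)\le\eps p\ns/2\le\eps\deg(i)$, and likewise on $\Vs$. This is Condition 4. Hence, whatever the corrupted directions are, the unique minimizer is $(z-\bar z)/L(z)=\alpha(x-\bar x)$, where $\alpha=1/L(x)>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:HLV}]
Keep $c$ and $c_3$ as above. The hypothesis $c_3np^4\ge1$ gives $c_3n\ge1$ and
\[
np\ge(c_3n)^{1/4}(n/c_3)^{1/2}\ge(n/c_3)^{1/2}.
\]
Let $\kappa>0$ be the constant implicit in the hypothesis $n\ge\Omega(c_3\log^2N)$. Since $n\ge C$ and $N\ge3$, the first inequality yields $np\ge\frac12(c_3C)^{1/4}\kappa^{1/2}\log(eN)$. This is at least $C_0\log(eN)$ when $C$ is a large enough constant, so Theorem \ref{thm:random} applies. Its conclusion for $\gamma=c_3p$ includes the conclusion for $\gamma=c_3p^4$, and its failure probability is at most $8e^{-c_3^{-1/2}n^{1/2}/32}+8e^{-cd/2}$.
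\end{proof}

\end{document}
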